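\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\Qb}{\overline{\mathbb Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\adj}{adj}

\title{Necessary and sufficient conditions on the delays for controllability and stability of discrete linear delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

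\begin{document}
\maketitle

\begin{abstract}
We determine how the controllability and stability of a linear difference system with fixed real matrices depend on its constant integer delays. A set of delay vectors is the set on which some such system fails to be null controllable, or fails to be stabilizable, if and only if it is the union of a Boolean combination of rational hyperplanes and finitely many sets given by explicit greatest common divisor conditions. Asymptotic stability fails on a set of the same type. We also obtain a piecewise closed formula, valid for all delays, for the number of uncontrollable nonzero modes. For rational matrices and a fixed number of delays, this number is computable in time polynomial in the bit length of the matrices and of the delays. For algebraic matrices, it is decidable whether the system is controllable, stabilizable or asymptotically stable for all delays, or for some. It is also decidable whether there is always at most one uncontrollable nonzero mode. With one delay fixed at zero, the same question for two modes is undecidable.
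\end{abstract}

\section{Introduction}\label{sec1}

The following conventions are used in the whole paper.
\begin{itemize}
\item $I$ is the identity matrix, $\N=\{1,2,\dots\}$ and $\Z_a^b=\{a,\dots,b\}$. The unit circle is $\TT$, the group of $m$-th roots of unity is $\mu_m$, and $|\cdot|$ is the maximum norm.
\item For $a\in\Z^s$, $x\in(\CC^*)^s$ and $z\in\CC^*$, we put $x^a=x_1^{a_1}\cdots x_s^{a_s}$ and $z^a=(z^{a_1},\dots,z^{a_s})$. Points are multiplied coordinatewise. A \emph{torsion point} is a point whose coordinates are roots of unity.
\item A statement holds for \emph{generic} $w$ in a subset of $\Z^s$ if it holds outside finitely many hyperplanes $e\cdot w=0$, where $e\in\Z^s\setminus\{0\}$.
\end{itemize}

Our subject is the system
\begin{equation}\label{sys}
\begin{cases}
y(r+1)=\displaystyle\sum_{j=1}^N A_j\,y(r-p_j)+Cu(r), & r\in\Z_0^\infty,\\[2mm]
y(r)=\psi(r), & r\in\Z_{-p}^0,
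\end{cases}
\end{equation}
with $A_j\in\R^{d\times d}$, $C\in\R^{d\times k}$, integers $p_j\ge0$ and $p=\max_jp_j$. We call
\[
n=(p_1+1,\dots,p_N+1)\in\N^N
\]
the \emph{delay vector}. The case $N=2$, $p_1=0$ is the single-delay equation
\begin{equation}\label{one}
y(r+1)=Ay(r)+By(r-p)+Cu(r).
\end{equation}

The aim is to describe, for given matrices, the set of \emph{all} delay vectors for which \eqref{sys} is controllable or stable. For one delay vector it suffices to apply a classical test in dimension $d(p+1)$. However, that test has to be repeated for each $n$, and its size is exponential in the number of digits of $n$.

Criteria that avoid this growth have mostly been sought for relative controllability, where only the last value of $y$ is prescribed. Dibl\'ik, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} found a rank condition independent of $p$ for \eqref{one} with $A=I$ and $k=1$. Asadzade and Mahmudov \cite{AM}, whose paper is our starting point, proposed such a condition for arbitrary $A$ and $B$. There can, however, be exceptional delays (Example~\ref{ex1}), and this raises the question of what the exceptional set looks like. For relative controllability it is governed by linear relations among the delays, as Mazanti \cite{Maz} showed. For controllability of the whole state, criteria at given real delays are due to Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS,CMS}. For stability, the Hale--Silkowski criterion \cite[Section 9.6]{HVL} settles rationally independent real delays. We know of no earlier description of the exceptional integer delays of a general system for these last two properties.

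We prove the following.
\begin{itemize}
\item The number of uncontrollable nonzero modes has a piecewise closed formula in $n$ (Theorem~\ref{formula}). For fixed $N$ and rational matrices it is computable in polynomial time (Theorem~\ref{fast}).
\item The sets on which null controllability or stabilizability can fail are characterized exactly, with $d$ and $k$ allowed to vary. Asymptotic stability fails on a set of the same form (Theorem~\ref{main}).
\item For algebraic matrices, delay-independent controllability, stabilizability and asymptotic stability are decidable (Theorem~\ref{decide}). When uncontrollable modes are counted, decidability stops between one mode and two (Theorems~\ref{decide} and~\ref{undecide}).
\end{itemize}

The proofs rest on the arithmetic of sparse polynomials. The central tool is a conjecture of Schinzel proved by Bombieri and Zannier and refined with Masser \cite{BMZ}. Filaseta, Granville and Schinzel \cite{FGS} and Amoroso, Leroux and Sombra \cite{ALS} combined it with a descent through sublattices to find the common zeros of sparse polynomials with bounded coefficients and given exponents; see also \cite{ASZ}. These are the closest earlier results, and we use their descent. They do not count cyclotomic zeros with multiplicity, locate zeros relative to the unit disc, or decide statements about all exponents.

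Section~\ref{sec2} collects definitions and auxiliary results. The formula is derived in Section~\ref{sec3} and the characterization in Section~\ref{sec4}. Section~\ref{sec5} treats delay-independent tests, and Section~\ref{sec6} contains examples.

\section{Preliminaries}\label{sec2}

We first translate the control properties into statements about polynomials, and then prepare the arithmetic tools. The \emph{state} of \eqref{sys} at time $r$ is $(y(r),\dots,y(r-p))\in\R^{d(p+1)}$.

\begin{definition}\label{props}
The \emph{defect} $\nu(n)$ is the codimension of the space of histories $\psi$ from which the state can be steered to zero in finite time. The system is called
\begin{itemize}
\item \emph{null controllable} if $\nu(n)=0$, and \emph{boundedly null controllable} if every history can be steered to zero with $|u(r)|\le1$;
\item \emph{completely controllable} if every state can be steered to every state;
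\item \emph{relatively controllable} if, for some $r_1$, the vector $y(r_1)$ can be given any value from any history;
\item \emph{asymptotically stable} if all solutions with $u=0$ tend to zero, and \emph{stabilizable} if a linear state feedback makes all solutions tend to zero.
\end{itemize}
\end{definition}

Thus $\nu(n)$ is the number of uncontrollable nonzero eigenvalues, counted with multiplicity. Put
\[
M(x)=I-\sum_{j=1}^Nx_jA_j,\qquad \Delta(x)=\det M(x),\qquad H(x)=[\,M(x),\ C\,].
\]
By \emph{the minors} we mean the $d\times d$ minors of $H$. One of them is $\Delta$, and $\Delta(0)=1$. The next lemma is a form of the classical tests.

\begin{lemma}\label{hautus}
The defect $\nu(n)$ is the degree of the greatest common divisor of the minors of $H(z^n)$. Moreover, the system is
\begin{enumerate}
\item[(a)] stabilizable if and only if $\rank H(z^n)=d$ for $|z|\le1$;
\item[(b)] boundedly null controllable if and only if $\nu(n)=0$ and $\Delta(z^n)\ne0$ for $|z|<1$;
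\item[(c)] completely controllable if and only if $\nu(n)=0$ and $\rank[\sum_{p_j=p}A_j,\,C]=d$;
\item[(d)] relatively controllable if and only if the columns of the coefficients of the polynomial $\adj M(z^n)\,C$ span $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\hat y=\sum_{r\ge0}y(r+1)z^r$ and $\hat u=\sum_{r\ge0}u(r)z^r$, the system reads
\begin{equation}\label{gen}
M(z^n)\hat y=C\hat u+\hat\psi,\qquad \hat\psi=\sum_{j=1}^N\sum_{r=0}^{p_j}A_j\psi(r-p_j)z^r .
\end{equation}
So $\psi$ can be steered to zero exactly when $\hat\psi$ vanishes in $\mathcal K=\R[z]^d/H(z^n)\R[z]^{d+k}$. By the Smith form, $\dim\mathcal K$ is the stated degree.

It remains to see that $\psi\mapsto\hat\psi$ maps onto $\mathcal K$. If $q\in\R[z]^d$ and $r_0>\deg q$, the coefficients of $M(z^n)^{-1}q$ obey the free equation from time $r_0$ on. Hence $q=z^{r_0}\hat\psi$ in $\mathcal K$, where $\psi$ is the state at time $r_0$. Apply this to a basis of $\mathcal K$ with a common $r_0$. Surjectivity follows, since $z$ acts invertibly on $\mathcal K$.

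Part (d) follows from \eqref{gen}. For the rest, let $(\mathcal A,\mathcal C)$ be the matrices of the first-order equation for the state. Eliminating the shift equations shows that $[\lambda I-\mathcal A,\mathcal C]$ has the corank of $H(z^n)$ when $\lambda=1/z$, and that of the matrix in (c) when $\lambda=0$. Likewise, the nonzero eigenvalues of $\mathcal A$ are the reciprocals of the zeros of $\Delta(z^n)$. Now (a) and (c) are the Hautus tests. Part (b) is the theorem that a pair is boundedly null controllable if and only if it is null controllable and $\mathcal A$ has spectral radius at most one \cite{Son}.
\end{proof}

\begin{lemma}\label{realize}
Let $f_0,\dots,f_k\in\R[x_1,\dots,x_N]$, with $k\ge1$ and $f_0(0)=1$. There is a system \eqref{sys} such that, for every $n$, the minors of $H(z^n)$ and the polynomials $f_i(z^n)$ have the same greatest common divisor. Its matrices are integral if the $f_i$ are.
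\end{lemma}

\begin{proof}
Write $f_i=\sum f_{i\alpha}x^\alpha$. Index a basis $\mathbf e_\alpha$ by the monomials of degree at most $\max_i\deg f_i$. For $\alpha\ne0$, choose a factorization $x^\alpha=x_{j(\alpha)}x^{\alpha'}$, and let column $\alpha$ of $M(x)$ be $\mathbf e_\alpha-x_{j(\alpha)}\mathbf e_{\alpha'}$. Let column $0$ be $\mathbf e_0+\sum_{\alpha\ne0}f_{0\alpha}x_{j(\alpha)}\mathbf e_{\alpha'}$, and let column $i$ of $C$ be $\sum_\alpha f_{i\alpha}\mathbf e_\alpha$. In the cokernel of $H(x)$ these columns give the relations $\mathbf e_\alpha=x^\alpha\mathbf e_0$ and $f_i\mathbf e_0=0$. Hence $\mathcal K\cong\R[z]/(f_0(z^n),\dots,f_k(z^n))$.
\end{proof}

Two kinds of sets will describe the exceptional delays.

\begin{definition}\label{sets}
A subset of $\N^N$ is \emph{flat} if it is given by a finite Boolean combination of equations $e\cdot n=0$ with $e\in\Z^N$.

A \emph{resonance} is a list $\rho=(m;a;b_1,\dots,b_l)$, where $m\in\N$, $l\ge0$, and $a,b_i$ are integer vectors. For an integer vector $n$, put
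\[
\gamma_\rho(n)=\gcd(a\cdot n,\,b_1\cdot n,\dots,b_l\cdot n),\qquad
\chi_\rho(n)=\begin{cases}\gamma_\rho(n),& m\gamma_\rho(n)\mid b_i\cdot n\text{ for all }i,\\ 0,&\text{otherwise.}\end{cases}
\]
If $\gamma_\rho$ has no zero in $\N^N$, the set $\{n\in\N^N:\chi_\rho(n)>0\}$ is called \emph{resonant}.
\end{definition}

A \emph{torsion coset} is a nonempty set $T\subset(\CC^*)^s$ defined by finitely many equations $x^e=\omega$, with roots of unity $\omega$. It need not be connected. If $\Gamma$ is the lattice generated by the vectors $e$, then $T=\{x:x^e=\phi(e)\text{ for }e\in\Gamma\}$ for a homomorphism $\phi$ of $\Gamma$ onto some $\mu_m$. By the independence of characters, a Laurent polynomial $\sum c_ex^e$ vanishes on $T$ if and only if
\begin{equation}\label{vanish}
\sum_{e\in e_0+\Gamma}c_e\,\phi(e-e_0)=0\qquad\text{for every }e_0\in\Z^s .
\end{equation}
We attach to $T$ a resonance $\rho=(m;a;b_1,\dots,b_l)$, where $\phi(a)$ generates $\mu_m$ and the $b_i$ form a basis of $\ker\phi$. Then $T$ is given by $x^a=\phi(a)$ and $x^{b_i}=1$.

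\begin{lemma}\label{count}
Let $w\in\Z^s$. If $\gamma_\rho(w)=0$, then $Tz^w=T$ for all $z\in\CC^*$. Otherwise exactly $\chi_\rho(w)$ numbers $z$ satisfy $z^w\in T$, and they lie in $\mu_{m\gamma_\rho(w)}$. In particular, $\{z:z^w\in T\}$ has $\chi_\rho(w)$ elements whenever it is finite.
\end{lemma}

\begin{proof}
Only the count needs proof. Put $\gamma=\gamma_\rho(w)>0$ and $\gamma'=\gcd_i(b_i\cdot w)$. If $\gamma'=0$, one equation remains, and it has $\gamma$ solutions. Otherwise $z\mapsto z^{a\cdot w}$ is a $\gamma$-to-one map of $\mu_{\gamma'}$ onto $\mu_{\gamma'/\gamma}$. Its image contains $\phi(a)$ exactly when $m\gamma\mid\gamma'$.
\end{proof}

From now on $D\ge2$ measures the size of the data. A quantity is \emph{small} if it is at most $D^c$, where $c$ is computable and depends only on the number of variables. We use freely that a lattice generated by small vectors, or defined by small linear equations, has a small basis, and that it has small index in its saturation.

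The next two lemmas use the same reduction. Let $\mathcal H$ be a finite family of Laurent polynomials in $s$ variables with exponents bounded by $D$. For $v\in\Z^s\setminus\{0\}$, a \emph{$v$-part} of a polynomial is the sum of its terms $c_ex^e$ with a given value of $e\cdot v$. A common zero $x$ of $\mathcal H$ \emph{splits} if, for some $v$, all $v$-parts of all $h\in\mathcal H$ vanish at $x$. Equivalently, $h(xt^v)=0$ identically in $t$ for all $h$.

In this case $v$ can be taken small, because any nonzero integer vector orthogonal to the differences of exponents within the parts also works. Take a small basis $e_1,\dots,e_{s-1}$ of $v^\perp\cap\Z^s$. Each part is a monomial times a Laurent polynomial in $x^{e_1},\dots,x^{e_{s-1}}$. These polynomials form the \emph{reduced family}. It has $s-1$ variables, small exponents and the same coefficients. Its common zeros pull back to common zeros of $\mathcal H$, and its common factors give common factors of $\mathcal H$.

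The first lemma is a quantitative form of Laurent's theorem on torsion points; compare \cite{BZ,Lau}.

\begin{lemma}\label{torsion}
Fix $s$, $D$ and a finitely generated field $F\subset\CC$. There is a finite set $\mathcal T$ of torsion cosets, closed under nonempty intersections, with the following property. If $\mathcal H$ has coefficients in $F$ and exponents bounded by $D$, then each torsion common zero of $\mathcal H$ lies in some $T\in\mathcal T$ on which all of $\mathcal H$ vanishes.

For a number field $F$, the set $\mathcal T$ is computable. For $F=\Q$, it can be listed in a small number of steps, and its resonances have small entries.
\end{lemma}

\begin{proof}
Enlarge $D$ so that $[F\cap\Qb:\Q]\le D$. We claim that a torsion common zero $x$ lies in a torsion coset of common zeros whose equations have small exponents and roots of unity of small order. This is trivial for $s=0$, and it follows by induction if $x$ splits. Otherwise we show that the order $m$ of $x$ is small, so that $\{x\}$ is such a coset.

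Write $x=\exp(2\pi i\alpha_0)$. The lattice $\Z^s+\Z\alpha_0$ has covolume $1/m$. By Minkowski's theorem it contains $\alpha\ne0$ with $|\alpha|\le m^{-1/s}$. Let $m/q$ be the order of $\alpha$ modulo $\Z^s$, and put $v=(m/q)\alpha\in\Z^s$. The point $x^q$ lies in the group generated by $\exp(2\pi i\alpha)$. Hence $x=\zeta\tau^v$ with $\zeta\in\mu_q^s$ and $\tau\in\CC^*$.

As $x$ does not split, some $h(\zeta t^v)$ is a nonzero Laurent polynomial in $t$ over $F(\mu_q)$. It vanishes at $\tau$. With Euler's function $\varphi$, this gives
\[
\varphi(m)/D\le[F(x):F]\le q\cdot2sD|v|\le2sD\,m^{1-1/s}.
\]
Since $\varphi(m)\gg_s m^{1-1/(2s)}$, the order $m$ is small.

Let $\mathcal T$ consist of all torsion cosets defined by any number of equations obeying the bounds of the claim. For each of them, at most $s$ of the defining exponents generate a sublattice of small index in $\Gamma$. So $\phi$ has small order, the resonance can be taken small, and there are only a small number of pairs $(\Gamma,\phi)$. They are listed by adding one equation at a time and computing Hermite normal forms.
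\end{proof}

Let $\hgt$ denote the absolute logarithmic Weil height. We use the following theorem of Amoroso and David, made explicit by Amoroso and Viada.

\begin{theorem}[\cite{AD,AV}]\label{smallpoints}
For $s\ge1$ and $\varepsilon>0$ there is a computable $c>0$ with the following property. Let $G\in\Z[\xi_1,\dots,\xi_s]$ be nonzero of degree at most $\delta$, where $\delta\ge2$. Every zero $\xi\in(\Qb^*)^s$ of $G$ with $\max_i\hgt(\xi_i)<c\,\delta^{-1-\varepsilon}$ lies in a torsion coset on which $G$ vanishes.
\end{theorem}

For algebraic coefficients, the next lemma is the theorem of \cite{BMZ}. We include a proof because we need arbitrary coefficients and a polynomial bound. It combines Lenstra's gap principle \cite{Len} with the use of Dirichlet approximation and lower bounds for heights, as in Habegger \cite{Hab}.

\begin{lemma}\label{schinzel}
Let $\mathcal H$ be a finite family of complex Laurent polynomials in $s$ variables with no common non-unit factor. There is a number $\beta$ with the following property. If $w\in\Z^s$, $z\in\CC^*$ is not a root of unity, and $z^w$ is a common zero of $\mathcal H$, then $e\cdot w=0$ for some $e\in\Z^s$ with $0<|e|\le\beta$.

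For algebraic coefficients, $\beta$ is computable. If the exponents are bounded by $D$ and the coefficients are integers bounded by $2^D$, then $\beta$ is small.
\end{lemma}

\begin{proof}
For $s\le1$ there are no common zeros. Let $s\ge2$, $w\ne0$ and $x=z^w$.

\textbf{Integer coefficients.} If $z$ is transcendental, two exponents of a nonzero $h\in\mathcal H$ have the same scalar product with $w$, and we are done. If $x$ splits, apply induction to the reduced family. So assume that $z$ is algebraic and that $x$ does not split. By Kronecker's theorem, $\hgt(z)>0$.

Let $\lambda=O(D)$ bound the logarithm of the sum of the absolute values of the coefficients of each $h$. Order the terms of $h$ by the value of $e\cdot w$, and suppose that two consecutive values are $j$ and $j+j'$. Let $\sigma$ be $z^{-j}$ times the sum, evaluated at $x$, of the terms before this gap. Then $-\sigma$ is $z^{-j}$ times the sum of the remaining terms. At every place $\mathfrak p$ we therefore have $|\sigma|_{\mathfrak p}\le\min(1,|z|_{\mathfrak p})^{j'}$, up to a factor $\exp\lambda$ at the archimedean places. By the product formula, $\sigma=0$ if $j'\hgt(z)>\lambda$.

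Cut each $h$ at all such gaps. Every resulting block vanishes at $x$. The differences $e$ of consecutive exponents within the blocks satisfy $|e\cdot w|\hgt(z)\le\lambda$. They span $\Q^s$, since a nonzero integer vector orthogonal to all of them would split $x$. By Cramer's rule,
\begin{equation}\label{height}
|w|\hgt(z)\quad\text{is small.}
\end{equation}

Assume that $|w_s|=|w|$, and let $J\ge2$ be an integer. Dirichlet's theorem gives integers $1\le q\le J^{s-1}$ and $v_1,\dots,v_{s-1}$ with $|qw_i-v_iw_s|\le|w|/J$. In particular $|v_i|\le q$. Choose $z_1$ with $z_1^q=z$, and put $\xi_i=z_1^{qw_i-v_iw_s}$ and $\tau=z_1^{w_s}$. Then
\begin{equation}\label{isog}
x=(\xi_1\tau^{v_1},\dots,\xi_{s-1}\tau^{v_{s-1}},\tau^q),\qquad \hgt(\xi_i)\le\frac{|w|\hgt(z)}{qJ}.
\end{equation}

Take two coprime integer linear combinations of members of $\mathcal H$. The substitution in \eqref{isog} is a finite map of tori, so they remain coprime as Laurent polynomials in $(\xi,\tau)$. Multiply them by monomials to obtain coprime polynomials, of degree $O(D)$ in $\xi$ and $O(Dq)$ in $\tau$. Let $G$ be their resultant with respect to $\tau$, or one of the two if it does not involve $\tau$. Then $G\ne0$, $G(\xi)=0$ and $\deg G\le\delta=O(D^2q)$.

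For $\varepsilon=1/(2s)$ we have $\delta^{1+\varepsilon}=O(D^4qJ^{1/2})$. By \eqref{height} and \eqref{isog}, Theorem~\ref{smallpoints} applies to $\xi$ for a suitable small $J$. By \eqref{vanish}, two distinct exponents of $G$ then have a difference $e'$ such that $\xi^{e'}$ is a root of unity. Since $z_1$ is not a root of unity, $\sum_ie_i'(qw_i-v_iw_s)=0$. Thus the small nonzero vector $e=(qe',-e'\cdot v)$ is orthogonal to $w$.

\textbf{Algebraic coefficients.} The union of the Galois conjugates of the zero set has codimension at least two. It is therefore the zero set of a computable integer family without a common factor, and the first case applies.

\textbf{Complex coefficients.} Expand the coefficients in a basis of their $\Qb$-span. The resulting polynomials over $\Qb$ have no common factor, and they vanish at $x$ if $z$ is algebraic. It remains to treat transcendental $z$.

Let $\mathbf c$ be the vector of all coefficients, of transcendence degree $t$ over $\Qb$. Let $W$ be the zero set of $\mathcal H$, and let $X$ be the Zariski closure over $\Qb$ of $\{\mathbf c\}\times W$. Then $\dim X\le t+s-2$. The points of $(\CC^*)^s$ over which $X$ has a nonempty fibre of dimension at least $t-1$ form a $\Qb$-constructible set of dimension at most $s-1$. Fix a nonzero polynomial $G$ over $\Qb$ that vanishes on this set.

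The field $\Qb(x)$ has transcendence degree one, so $\mathbf c$ has transcendence degree at least $t-1$ over it. Hence $x$ belongs to the set, and $G(z^w)=0$. As $z$ is transcendental, $w$ is orthogonal to the difference of two distinct exponents of $G$.
\end{proof}

\section{The controllability defect as a function of the delays}\label{sec3}

In this section we compute $\nu(n)$ for all $n$ at once. We begin with the descent of \cite{ALS,FGS}.

Let $\Lambda$ be the set of integer points of a rational subspace that meets $\N^N$. Choose a basis, and write the elements of $\Lambda$ as $n=Lw$ with $w\in\Z^s$. Every integer linear form in $w$ is the restriction of an integer linear form in $n$. For $f=\sum c_ex^e$, put $f^\Lambda=\sum c_e\xi^{L^\top e}$, so that $f(z^n)=f^\Lambda(z^w)$. Note that $\Delta^\Lambda\neq0$.

Let $g_\Lambda$ be a greatest common divisor of the $f^\Lambda$, where $f$ runs through the minors, and let $\mathcal H_\Lambda$ be the family of quotients $f^\Lambda/g_\Lambda$. Choose $\beta_\Lambda$ at least as large as the constant of Lemma~\ref{schinzel} for $\mathcal H_\Lambda$, and as all differences of exponents in $g_\Lambda$ and in the members of $\mathcal H_\Lambda$. Call $n=Lw$ \emph{regular in $\Lambda$} if $e\cdot w\ne0$ for all integer vectors with $0<|e|\le\beta_\Lambda$. For such $n$,
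\begin{equation}\label{regular}
\text{the common zeros in $\CC^*$ of the $h(z^w)$, $h\in\mathcal H_\Lambda$, are finitely many roots of unity.}
\end{equation}

Start with $\Z^N$, and pass repeatedly to those sublattices $e\cdot w=0$, $0<|e|\le\beta_\Lambda$, which meet $\N^N$. The rank drops at each step. We obtain a finite list of lattices such that each $n\in\N^N$ is regular in one of them. Assigning $n$ to the first such lattice partitions $\N^N$ into flat sets, which we call \emph{cells}. Each $\beta_\Lambda$ may be enlarged at will during the construction.

For algebraic matrices the construction is effective. For rational matrices of total bit length $D$, clear the denominators of the minors. A divisor of an integer polynomial with small exponents and coefficients of small bit length can be normalized to have the same properties, by Gelfond's inequality. There are at most $N$ levels, so with the bounds of Lemma~\ref{schinzel} all bases $L$, all numbers $\beta_\Lambda$ and all forms defining the cells can be taken small.

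\begin{theorem}\label{formula}
For every system \eqref{sys} there is a finite partition of $\N^N$, given by Boolean combinations of integer polynomial equations, such that on each part
\begin{equation}\label{nu}
\nu(n)=\max_{e\in E}\,e\cdot n+\sum_\rho\kappa_\rho\,\chi_\rho(n).
\end{equation}
The finite set $E\subset\Z^N$, the finitely many resonances $\rho$ and the integers $\kappa_\rho$ depend only on the part.

There is also a finite partition into flat sets, on each of which $\min\{2,\nu(n)\}$ is the minimum of $2$ and an expression of this form. For algebraic matrices all these data are computable.
\end{theorem}

\begin{proof}
Let $n=Lw$ lie in the cell of $\Lambda$. Counted with multiplicity, $g_\Lambda(z^w)$ has $\max(e-e')\cdot w$ zeros in $\CC^*$, where $e,e'$ run through the exponents of $g_\Lambda$. This is the first term of \eqref{nu}. Let $\tau_j(w)$ be the number of $z\in\CC^*$ at which every $h(z^w)$, $h\in\mathcal H_\Lambda$, vanishes to order greater than $j$. By Lemma~\ref{hautus},
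\begin{equation}\label{tau}
\nu(n)=\max_{e\in E}e\cdot n+\sum_{j\ge0}\tau_j(w).
\end{equation}
For $h=\sum c_e\xi^e$, put
\[
h_{i,w}=\sum c_e(e\cdot w)^i\xi^e .
\]
Then $\tau_j(w)$ counts the $z$ for which $z^w$ is a common zero of all $h_{i,w}$ with $0\le i\le j$. If a nonzero member of $\mathcal H_\Lambda$ has $\ell$ terms, regularity and the Vandermonde determinant give $\tau_j(w)=0$ for $j\ge\ell-1$.

The polynomials $h_{i,w}$ depend on $w$, but a bound for their exponents and a field containing their coefficients do not. So a single set $\mathcal T$ from Lemma~\ref{torsion} serves for all $w$. Let $\mathcal T_j(w)$ consist of those $T\in\mathcal T$ on which all $h_{i,w}$ with $i\le j$ vanish. By \eqref{regular}, $\tau_j(w)$ is the number of $z$ such that $z^w$ lies in the union of these cosets.

Define integers recursively by
\[
\kappa_T=1-\sum_{T'\in\mathcal T_j(w),\ T'\supsetneq T}\kappa_{T'},\qquad T\in\mathcal T_j(w).
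\]
The set $\mathcal T_j(w)$ is closed under nonempty intersections, so each point of the union lies in a smallest member. Hence the indicator function of the union is $\sum\kappa_T\mathbf 1_T$. All the sets $\{z:z^w\in T\}$ involved are finite, and Lemma~\ref{count} yields
\begin{equation}\label{moebius}
\tau_j(w)=\sum_{T\in\mathcal T_j(w)}\kappa_T\,\chi_{\rho(T)}(w),
\end{equation}
where $\rho(T)$ is the resonance attached to $T$.

By \eqref{vanish}, the condition $T\in\mathcal T_j(w)$ is a system of homogeneous polynomial equations in $w$ of degree at most $j$. Expanding their coefficients in a basis over $\Q$ makes these equations rational. Subdividing the cell according to the sets $\mathcal T_j(w)$ now gives \eqref{nu}.

Finally, $\tau_0\ge\tau_1\ge\cdots$. Hence $\min\{2,\nu(n)\}$ is unchanged if the terms with $j\ge2$ are deleted from \eqref{tau}. The remaining terms involve only equations of degree at most one, which define flat sets. Every step is effective for algebraic matrices.
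\end{proof}

\begin{theorem}\label{fast}
Fix $N$. For rational matrices of total bit length $D$, the defect $\nu(n)$ is computable in time polynomial in $D$ and $\log(p+2)$. The same time bound holds for testing null controllability and complete controllability.
\end{theorem}

\begin{proof}
There may be exponentially many minors, so we first replace them by a device of Gabizon and Raz \cite{GR}. Let $V(\lambda)=(\lambda^{ij})$ have size $(d+k)\times d$. If a constant $d\times(d+k)$ matrix $G$ has rank $d$, then $\det(GV(\lambda))$ is not the zero polynomial. Indeed, after row reduction the rows of $G$ end at distinct positions $i_1<\dots<i_d$, and exactly one term of the determinant has the top degree $\sum_jj\,i_j$.

By the Smith form, $H(z^n)=U(z)G(z)$, where $\det U$ is a greatest common divisor of the minors and $G(z)$ has rank $d$ for every $z$. So $\Delta$ and the coefficients in $\lambda$ of $\det(H(x)V(\lambda))$ give, for each $n$, the same greatest common divisor as the minors. We run the preceding construction with this family, which has a small number of members.

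Determinants and greatest common divisors of dense polynomials in a fixed number of variables are computable in polynomial time. A lattice in which $n$ is regular is found in at most $N$ steps, by trying all small vectors $e$ at each step. The sum \eqref{tau} has a small number of terms, and $\mathcal T$ has a small number of members. Each test \eqref{vanish} takes place in a cyclotomic field of small degree, on numbers of polynomial bit length. Also $|\kappa_T|\le2^{\#\mathcal T}$. Thus \eqref{tau} and \eqref{moebius} are evaluated in polynomial time. The last assertion follows from Lemma~\ref{hautus}.
\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, the number $N$ has to be fixed in Theorem~\ref{fast}. Deciding whether two sparse polynomials have a common root is NP-hard \cite{Pla}, and Lemma~\ref{realize} with $f_0,f_1$ of degree one turns this into a controllability question.

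The proof of Theorem~\ref{formula} applies to any finite family of complex polynomials, one of which has constant term $1$. Hence the degree of the greatest common divisor of sparse polynomials with fixed algebraic coefficients is found from the exponents by a bounded number of arithmetic operations, comparisons and integer gcds. This answers \cite[Problem 1.4]{ALS}.
\end{remark}

\section{Necessary and sufficient conditions on the delays}\label{sec4}

For stability we must also know whether the zeros of $g_\Lambda(z^w)$ enter the unit disc. The dichotomy below can be deduced from Lawton's limit theorem for Mahler measures \cite{Law}. We give a direct argument, which also produces the exceptional hyperplanes. Integrals over $\TT^s$ are mean values.

\begin{lemma}\label{disc}
Let $K\subset\R^s$ be an open cone, and let $w_0\in K\cap\Z^s$. Let $g=1+\sum_{e\ne0}c_e\xi^e$ be a Laurent polynomial whose nonzero exponents satisfy $e\cdot w>0$ on $K$.
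\begin{enumerate}
\item[(a)] If $g(\theta z^{w_0})\ne0$ for all $\theta\in\TT^s$ and $|z|<1$, then for every $w\in K\cap\Z^s$ the polynomial $g(z^w)$ has no zero in $|z|<1$.
\item[(b)] Otherwise $g(z^w)$ has a zero in $|z|<1$ for generic $w\in K\cap\Z^s$.
\end{enumerate}
For algebraic coefficients, the alternative is decidable and the hyperplanes in (b) are computable.
\end{lemma}

\begin{proof}
Put $\mathfrak m=\int_{\TT^s}\log|g|$. For $w\in K\cap\Z^s$, the polynomial $g(\theta z^w)$ has constant term $1$. By Jensen's formula, the integral of $\log|g(\theta z^w)|$ over $z\in\TT$ is nonnegative, and it is positive exactly when there is a zero in the open disc. This happens on an open set of $\theta$. The mean of the integral over $\theta$ is $\mathfrak m$, whatever $w$ is. So the hypothesis of (a) is equivalent to $\mathfrak m=0$, and (a) follows.

Let $\mathfrak m>0$, and let $g$ have $\ell$ terms. Suppose that $f(z)=g(z^w)$ has no zero in the open disc. Write $\log f=U+iV$ there, with $\log f(0)=0$. On each radius, $\operatorname{Re}f$ is a nonzero real polynomial with at most $\ell$ terms. By Descartes' rule it has at most $\ell-1$ positive zeros. It vanishes whenever $V$ is an odd multiple of $\pi/2$, so $|V|\le\pi\ell$.

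On each circle $|z|=r<1$, the functions $U$ and $U^2-V^2=\operatorname{Re}(\log f)^2$ have mean zero. For $\lambda>0$ we have $\max(U,-\lambda)\le U+U^2/(4\lambda)$. Letting $r\to1$, we obtain
\begin{equation}\label{mean}
\int_\TT\Phi(z^w)\le\frac{\pi^2\ell^2}{4\lambda},\qquad\text{where }\Phi=\max(\log|g|,-\lambda).
\end{equation}

The function $\Phi$ is continuous on $\TT^s$, and its mean is at least $\mathfrak m$. Choose $\lambda$ with $\pi^2\ell^2/(4\lambda)<\mathfrak m$. Then choose a real trigonometric polynomial $P<\Phi$ whose mean exceeds $\pi^2\ell^2/(4\lambda)$. If $w$ is orthogonal to no nonzero frequency of $P$, then $\int_\TT P(z^w)$ equals this mean, contrary to \eqref{mean}. This proves (b).

For algebraic coefficients, Tarski's procedure decides the hypothesis of (a). In case (b), a suitable pair $(\lambda,P)$ with rational data is found by a search, since the required inequalities are strict and can be certified by numerical approximation.
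\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For a set $\mathcal U\subset\N^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $d$, $k$ and real matrices $A_j,C$, the system \eqref{sys} fails to be null controllable exactly for $n\in\mathcal U$.
\item[(ii)] For some $d$, $k$ and real matrices $A_j,C$, the system \eqref{sys} fails to be stabilizable exactly for $n\in\mathcal U$.
\item[(iii)] $\mathcal U$ is the union of a flat set and finitely many resonant sets.
\end{enumerate}
In (i) and (ii) the matrices can be chosen integral. The sets on which a system fails to be asymptotically stable, or boundedly null controllable, also have the form (iii). For algebraic matrices, such a description of each of the four sets is computable.
\end{theorem}

\begin{proof}
\textbf{Necessity of (iii).} Let $\mathcal R$ be the set of $n$ such that $\rank H(z^n)<d$ for some root of unity $z$. For $n\in\mathcal R$ the system is neither null controllable nor stabilizable.

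Apply Lemma~\ref{torsion} to the minors. Let $T\in\mathcal T$ be a coset on which they all vanish, with resonance $\rho$. Suppose that $\gamma_\rho(n)=0$ for some $n\in\N^N$. Then $\Delta(xz^n)=0$ for $x\in T$ and all $z\in\CC^*$, and letting $z\to0$ contradicts $\Delta(0)=1$. So $\rho$ defines a resonant set. By Lemma~\ref{count}, $\mathcal R$ is the union of these finitely many resonant sets.

It therefore suffices to show that, in each cell, the property in question fails either everywhere or only at points of $\mathcal R$.

\emph{Null controllability.} If $g_\Lambda$ has at least two terms, then $g_\Lambda(z^w)$ has a zero in $\CC^*$ for every regular $n$. If $g_\Lambda$ is a monomial, then by \eqref{regular} the property fails only on $\mathcal R$.

\emph{Stabilizability.} Let $K$ be the open convex cone of those $w\in\R^s$ for which $Lw$ has positive coordinates. For $w\in K$, give $\xi^e$ the weight $e\cdot w$. The part of $\Delta^\Lambda$ of lowest weight is $1$. Hence the part of lowest weight of each factor of $\Delta^\Lambda$ is a single term. That term is locally constant in $w$, and so it is constant on $K$. Dividing by it, we bring each irreducible factor $g$ of $g_\Lambda$ to the form required in Lemma~\ref{disc}.

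For $g=\sum c_e\xi^e$, put $g^*=\sum\bar c_e\xi^{-e}$. There are three cases.
\begin{enumerate}
\item Lemma~\ref{disc}(b) applies to $g$. Then $g(z^w)$ has a zero in the open disc for generic $w\in K\cap\Z^s$.
\item The polynomial $g^*$ is a unit times $g$. Then the zeros of $g(z^w)$ are invariant under $z\mapsto1/\bar z$. For generic $w$ there is a zero, and hence there is one in the closed disc.
\item Lemma~\ref{disc}(a) applies, and $g,g^*$ are coprime. A zero of $g(z^w)$ in the closed disc then lies on $\TT$, so it is also a zero of $g^*(z^w)$. By Lemma~\ref{schinzel}, for generic $w$ it is a root of unity.
\end{enumerate}
Construct the cells with $\beta_\Lambda$ so large that these conclusions hold for all regular $n$. If some factor falls under case 1 or 2, stabilizability fails on the whole cell. Otherwise \eqref{regular} and case 3 show that it fails only on $\mathcal R$.

\emph{The other two properties.} Asymptotic stability is stabilizability with $C=0$. Next, apply Lemma~\ref{disc} to $\Delta^\Lambda$ and enlarge $\beta_\Lambda$ accordingly. Then the set of $n$ for which $\Delta(z^n)$ vanishes in the open disc is a union of cells. Bounded null controllability is therefore covered by Lemma~\ref{hautus}(b).

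All these steps are effective for algebraic matrices.

\textbf{Sufficiency of (iii).} Direct sums of systems realize unions, and $C=I$ realizes the empty set. We construct integer polynomials for two basic types of sets and apply Lemma~\ref{realize}, adding the zero polynomial if only $f_0$ is present. Below, $c\in\N^N$ has large coordinates, and serves to make exponents positive.

A flat set is a finite union of sets of the form
\[
\{n:\ a_i\cdot n=0\text{ for all }i,\quad b_j\cdot n\ne0\text{ for all }j\}.
\]
For such a set take
\[
f_0=1+2x^c\prod_j(x^{b_j}-1),\qquad f_i=x^c(x^{a_i}-1).
\]
If some $b_j\cdot n=0$, then $f_0(z^n)=1$. Otherwise $f_0(z^n)$ has constant term $1$ and leading coefficient $\pm2$, so it has a zero in the open disc. None of its zeros is a root of unity, because $1/2$ is not an algebraic integer. Hence a zero of $f_0(z^n)$ is shared by all $f_i(z^n)$ exactly when all $a_i\cdot n=0$. Both properties therefore fail exactly on the given set.

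Now let $\rho=(m;a;b_1,\dots,b_l)$ define a resonant set. No vector with positive coordinates is orthogonal to $a$ and to all $b_i$. By Stiemke's theorem of the alternative, some integer combination $e$ of these vectors is nonzero and has nonnegative coordinates. With the $m$-th cyclotomic polynomial $\Psi_m$, take
\[
f_0=1-x^{me},\qquad f_1=x^c\Psi_m(x^a),\qquad f_{1+i}=x^c(x^{b_i}-1).
\]
On $(\CC^*)^N$, the polynomial $f_0$ vanishes wherever the others do. By Lemma~\ref{count}, the $f_i(z^n)$ have a common zero exactly when $\chi_\rho(n)>0$, and such zeros lie on $\TT$. Again both properties fail exactly on the given set.
\end{proof}

Two special cases follow. The first gives conditions that involve only the matrices. Its second part is a counterpart, for integer delays, of the Hale--Silkowski criterion.

\begin{corollary}\label{generic}
The system \eqref{sys} is null controllable for generic $n\in\N^N$ if and only if the minors have no common non-unit factor and $\rank H(\zeta)=d$ at every torsion point $\zeta$.

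It is asymptotically stable for generic $n\in\N^N$ if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] $\sum_j\theta_jA_j$ has spectral radius at most $1$ for every $\theta\in\TT^N$;
\item[(b)] $\Delta(x)$ and $\Delta(x_1^{-1},\dots,x_N^{-1})$ are coprime;
\item[(c)] $\Delta$ vanishes at no torsion point.
\end{enumerate}
If (a) or (b) fails, the delay vectors giving asymptotic stability lie in finitely many hyperplanes.
\end{corollary}

\begin{proof}
A torsion point of order $m$ equals $(e^{2\pi i/m})^n$ for all $n$ in a residue class modulo $m$. Such a class is not covered by finitely many hyperplanes, so the conditions on torsion points are necessary. When they hold, $\mathcal R$ is empty. The first assertion now follows from the preceding proof with $\Lambda=\Z^N$.

Condition (a) is the hypothesis of Lemma~\ref{disc}(a) for $g=\Delta$ and $w_0=(1,\dots,1)$. If (b) fails, then for generic $n$ the polynomial $\Delta(z^n)$ vanishes at some $z$ and at $1/z$. So the failure of (a) or (b) gives a zero in the closed disc for generic $n$. If both hold, then for generic $n$ every zero in the closed disc lies on $\TT$, and it is a root of unity by Lemma~\ref{schinzel}. Condition (c) excludes such zeros.
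\end{proof}

\begin{corollary}\label{periodic}
For the single-delay system \eqref{one}, the set of $p$ for which any given one of the four properties in Theorem~\ref{main} holds is eventually periodic.
\end{corollary}

\begin{proof}
Here $n=(1,p+1)$, so a flat set contains finitely many or all but finitely many of these vectors. Consider a resonant set. If $a,b_1,\dots,b_l$ span a line, the vector $(a\cdot n,b_1\cdot n,\dots)/\gamma_\rho(n)$ is constant up to sign, so membership does not depend on $p$. Otherwise two of these vectors have determinant $\delta\ne0$. Then $\gamma_\rho(n)$ divides $\delta$, and $\chi_\rho(n)$ depends only on $p$ modulo $m\delta$.
\end{proof}

\section{Delay-independent tests}\label{sec5}

We turn to questions that involve infinitely many delay vectors at once. We use the theorem of Bel'tyukov and Lipshitz \cite{Bel,Lip}: the existential theory of the integers with addition, order and divisibility is decidable.

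\begin{theorem}\label{decide}
Let the matrices have real algebraic entries, and let $\mathcal S\subset\N^N$ be given by finitely many linear equations, inequalities and congruences with integer coefficients. Consider any property from Definition~\ref{props}, or the property $\nu(n)\le1$. It is decidable whether the property holds for all $n\in\mathcal S$, and whether it holds for some $n\in\mathcal S$.
\end{theorem}

\begin{proof}
The relation $\gamma=\gcd(i,j)$ is existentially definable by
\[
\gamma\ge0,\quad\gamma\mid i,\quad\gamma\mid j,\quad\exists\,i',j':\ i\mid i',\ \ j\mid j',\ \ \gamma=i'+j'.
\]
So the functions $\chi_\rho$, and all expressions of the form \eqref{nu}, have existentially definable graphs. Hence every Boolean combination of linear equations, inequalities and congruences in $n$ and in such expressions is existentially definable.

Each property in the statement is a computable combination of this kind. For $\nu(n)\le1$ this is the second part of Theorem~\ref{formula}. Four of the others are covered by Theorem~\ref{main}. The extra condition in Lemma~\ref{hautus}(c) depends only on which $n_j$ are largest. The condition in Lemma~\ref{hautus}(d) depends only on which of the numbers $e\cdot n$ coincide, where $e$ runs through the exponents of $\adj M(x)\,C$. Apply the Bel'tyukov--Lipshitz theorem to the property and to its negation.
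\end{proof}

For null controllability there is a finite test of polynomial size.

\begin{theorem}\label{finite}
For each $N$ there is a computable $c$ with the following property. If a system with rational matrices of total bit length $D$ is null controllable whenever all $p_j\le D^c$, then it is null controllable for all delays. The same holds if $p_1=0$ is imposed in both the hypothesis and the conclusion. For fixed $N$, both questions are therefore decidable in polynomial time.
\end{theorem}

\begin{proof}
Suppose that null controllability fails at $n$. We find a small delay vector at which it fails, keeping $n_1=1$ if this is required. By the proof of Theorem~\ref{main}, either it fails on the whole cell of $n$, or $n\in\mathcal R$.

In the first case, prescribe the signs at $n$ of the small forms that define the cell, together with the constraints on the coordinates. This is a solvable system of integer linear inequalities with small coefficients in $N$ unknowns. It has an integer solution bounded by $N+1$ times the largest subdeterminant of its augmented matrix \cite[Theorem 17.1]{Sch}. This solution is small and lies in the same cell.

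In the second case $\chi_\rho(n)>0$, where $\rho$ is the small resonance of a coset $T$ on which the minors vanish. Let $G$ be the matrix with rows $a,b_1,\dots,b_l$. Write $Gn=v+G'n'$, where $n'$ collects the free coordinates, and $v$ is zero or the first column of $G$.

If $v$ is outside the rational column span of $G'$, a small integer vector $\eta$ satisfies $\eta^\top G'=0$ and $\eta\cdot v\ne0$. Then $\gamma_\rho(n)$ divides $\eta\cdot v$, so it is small.

Otherwise the primitive vector $v'=Gn/\gamma_\rho(n)$ lies in that span. Let $\delta$ be the index of the column lattice of $G'$ in its saturation. It is small, and $\delta v'$ lies in the column lattice. Changing $n'$ within the integers, we can arrange that $Gn=\gamma v'$ with $1\le\gamma\le\delta$.

Either way we have an integer vector $n$ for which $\chi_\rho(n)$ is positive and small. By Lemma~\ref{count}, $z^n\in T$ for a root of unity $z$ of small order. Replacing the free coordinates by their least positive residues modulo this order gives the required delay vector. The last assertion follows from Theorem~\ref{fast}.
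\end{proof}

The bound $1$ on the defect in Theorem~\ref{decide} cannot be raised.

\begin{theorem}\label{undecide}
There is an $N$ for which the following problem is undecidable: given integer matrices $A_1,\dots,A_N,C$, is $\nu(n)\le2$ for all delays with $p_1=0$?
\end{theorem}

\begin{proof}
By the negative solution of Hilbert's tenth problem \cite{Mat}, there is a polynomial equation with a parameter whose solvability in positive integers is undecidable. Move terms so that both sides have positive coefficients, and introduce an unknown for every intermediate sum and product. We obtain equations of degree at most two in a fixed number of positive unknowns $n_2,\dots,n_N$. Using $n_1$, homogenize them to quadratic forms $q_1,\dots,q_k$.

Apply Lemma~\ref{realize} to
\[
f_0=(1-x_1)^3,\qquad f_i=q_i(x_1-1,\dots,x_N-1).
\]
For $n_1=1$ we have
\[
f_0(z^n)=(1-z)^3,\qquad f_i(z^n)\equiv q_i(n)(z-1)^2\pmod{(z-1)^3}.
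\]
So $\nu(n)=3$ if all $q_i(n)$ vanish, and $\nu(n)=2$ otherwise. Thus $\nu(n)\le2$ for all delays with $p_1=0$ exactly when the equation has no solution.
\end{proof}

\section{Numerical examples}\label{sec6}

The examples below show the different ways in which the delays can matter.

\begin{example}\label{ex1}
In \eqref{one}, take
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
B=\begin{bmatrix}0&0&0\\0&0&0\\-1&0&0\end{bmatrix},\quad
C=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Then $\adj M(z^n)\,C=(1,\ z,\ z^2-z^{p+1})^\top$. By Lemma~\ref{hautus}(d), the system is relatively controllable exactly when $p\ne1$, although $\rank[C,AC,A^2C]=3$. So the conditions of \cite[Theorem 3.4]{AM} are not sufficient for every delay. That theorem is not used above.
\end{example}

\begin{example}
In \eqref{one}, take
\[
A=\begin{bmatrix}0&0&0\\1&-1&0\\1&0&2\end{bmatrix},\quad
B=\begin{bmatrix}0&0&0\\1&0&0\\-2^{100}&0&0\end{bmatrix},\quad
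C=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
The rank of $H(z^n)$ drops exactly when the rows
\[
(-z-z^{p+1},\ 1+z,\ 0),\qquad(-z+2^{100}z^{p+1},\ 0,\ 1-2z)
\]
are dependent, and this forces one of them to vanish. Hence null controllability and stabilizability fail exactly when $p$ is odd or $p=100$. The odd delays come from a resonant set, and $p=100$ comes from a flat set. Replacing $100$ by a larger number shows that the bound in Theorem~\ref{finite} must grow with $D$.
\end{example}

\begin{example}
Consider the scalar equation
\[
y(r+1)=-\tfrac12y(r-p_1)-\tfrac12y(r-p_2).
\]
The polynomial $1+\frac12z^{n_1}+\frac12z^{n_2}$ vanishes in the closed disc only where $z^{n_1}=z^{n_2}=-1$. So asymptotic stability fails on the resonant set of $\rho=(2;(1,0);(1,-1))$, that is, when $n_1$ and $n_2$ contain the same power of $2$. This condition is not periodic in $(n_1,n_2)$. Thus Corollary~\ref{periodic} does not extend to two free delays.
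\end{example}

\begin{example}
Apply Lemma~\ref{realize} to
\[
f_0=(1-x_1)^3,\qquad f_1=(x_2-1)^2-2(x_3-1)^2-(x_1-1)^2,
\]
and let $p_1=0$. The resulting single-input system has defect $3$ when $n_2^2-2n_3^2=1$, and defect $2$ otherwise. The exceptional pairs $(n_2,n_3)$ are $(3,2)$, $(17,12)$, $(99,70),\dots$, the solutions of Pell's equation.
\end{example}

\section{Conclusion}

For linear difference systems with constant integer delays, the following has been established.
\begin{itemize}
\item The sets of delays on which null controllability or stabilizability can fail are exactly the unions of a flat set and finitely many resonant sets. Asymptotic stability and bounded null controllability fail on sets of this form.
\item The controllability defect has a piecewise closed formula in the delays. For rational matrices and a fixed number of delays, the defect and delay-independent null controllability can be determined in polynomial time.
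\item For algebraic matrices, it is decidable whether any of the properties in Definition~\ref{props} holds for all delays, or for some.
\item With $p_1=0$, it is decidable whether the defect is always at most one, and undecidable whether it is always at most two.
\end{itemize}

\end{document}
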